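# THE WORST-CASE TRADE-OFF BETWEEN PROJECTIONS AND MATRIX-VECTOR PRODUCTS IN $\ell_1$-MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms for $\min\{\|x\|_1: Ax=b\}$ that may use both matrix-vector products and exact projections onto the feasible set. Suppose that $A\in\mathbb R^{m\times n}$, $3\le m\le n/2$, has singular values in $[1/\kappa,1]$, $\kappa\ge2$, and that the optimal value is at most $1$. Consider a randomized algorithm that sees $A$ only through $T$ products and $P$ projections, and estimates the optimal value of every such instance to within $\epsilon\le 1/6$. We prove that
$$\frac{T}{\min\{m,(\kappa\sqrt n/\epsilon)^{2/3}\}}+\frac{P}{\min\{m,(\sqrt n/\epsilon)^{2/3}\}}=\Omega\Big(\frac1{\ln^3 m}\Big).$$
The bound is tight up to polylogarithmic factors. Thus, in worst-case oracle cost, mixing the two kinds of step gains at most such a factor. The result extends to solves with $AA^T+tI$ for adaptively chosen $t\ge0$, and a version of the lower bound holds for noisy recovery.

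**1. Introduction.** This paper concerns the cost of solving the basis pursuit problem
$$f^*=\min_{x\in\mathbb R^n}\|x\|_1\quad\text{subject to}\quad Ax=b,\tag{1.1}$$
the standard decoder of compressed sensing [7], when $A\in\mathbb R^{m\times n}$ is available only through subroutines. Following Aybat and Iyengar [1], we call $x$ *$\epsilon$-feasible* if $\|Ax-b\|_2\le\epsilon$ and *$\epsilon$-optimal* if $|\,\|x\|_1-f^*|\le\epsilon$.

First-order methods differ in how they treat the constraint. NESTA, due to Becker, Bobin and Candès [4], combines Nesterov's smoothing [17] with projections onto $\{x:Ax=b\}$ and takes $O(1/\epsilon)$ iterations. Unless the rows of $A$ are orthonormal, each projection requires a linear solve with $AA^T$. Aybat and Iyengar designed their smoothed penalty algorithm (SPA) [1] to avoid these solves. Its iterations use only the products $Ax$ and $A^Ty$, and roughly $\epsilon^{-3/2}$ of them suffice. Their later augmented Lagrangian method [2] reduces this to $O(1/\epsilon)$. Splitting methods [5] use a third primitive, a solve with $AA^T+tI$.

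The comparison of SPA and NESTA in [1] is between two upper bounds. It leaves room for a method better than both, which would do most of its work with cheap products and project only occasionally. We ask how much such a method can gain.

The lower bounds that we know of for related problems count products only. Nemirovsky [16] and Ouyang and Xu [18] treat deterministic methods for linear equations and affinely constrained convex programs. Braverman, Hazan, Simchowitz and Woodworth [6] treat randomized methods for regression, by showing that adaptive products leave the smallest eigenvalue of a Wishart matrix undetermined. Sharp bounds for linear systems appear in [8, 9, 20]. For matrix games over a simplex, Kornowski and Shamir [15] prove a deterministic $\tilde\Omega(\epsilon^{-2/3})$ bound, and Karmarkar, O'Carroll and Sidford [13] match it. Wu and Fang [21] extend the exponent to randomized algorithms using Gaussian matrices.

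These results suggest the exponent $2/3$ for either primitive taken alone, but they do not determine the joint complexity. One can imitate a projection approximately with $\tilde O(\kappa)$ products, where $\kappa$ bounds the condition number of $A$, and then apply a bound for products. This values a projection at $\kappa$ products, whereas we show that it is worth at most about $\kappa^{2/3}$.

For example, let $m=n/4$, $\kappa=n$ and $\epsilon=1/6$. The imitation argument gives nothing, because $m$ products reveal all of $A$. We show that an algorithm making $o(n/\ln^3n)$ products needs $\Omega(n^{1/3}/\ln^3n)$ projections. Yet $\tilde O(n^{1/3})$ projections suffice with only $\tilde O(n^{1/3})$ products.

We obtain the following results.

(a) We prove a joint lower bound for randomized algorithms that mix products with exact solves with $AA^T+tI$. The shifts $t\ge0$ may be chosen adaptively, and one distribution of instances is hard for all of them. See Theorem 2.1, whose assumptions are those in the abstract.

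(b) We show that any single shift attains this bound up to polylogarithmic factors. This is a short deduction from [13]. Together with (a), it gives the optimal oracle cost whenever solves are priced at least as high as products. See Theorem 2.2 and Corollary 2.3.

(c) We compute the conditional law of a Gaussian matrix after adaptive products and regularized solves, and use it to show that near-singularity remains hard to detect. See Lemma 3.1 and Theorem 3.2.

Section 2 defines the model and states the main results. Section 3 treats Gaussian matrices, and Section 4 constructs the hard instances. Section 5 extends the lower bound to noisy recovery. Section 6 proves the upper bound.

**2. An oracle model for $\ell_1$-minimization.** Fix $3\le m\le n/2$, $\kappa\ge2$ and $0<\epsilon\le1/6$. An instance $(A,b)$ is *admissible* if all $m$ singular values of $A$ lie in $[1/\kappa,1]$ and $f^*\le1$. We normalize by $f^*$, whereas the bound in [1] uses the $\ell_1$-norm of the least-norm feasible point.

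Write $A^+$ for the pseudoinverse. Since $x-A^+(Ax-b)$ is feasible,
$$f^*\le\|x\|_1+\kappa\sqrt n\,\|Ax-b\|_2\qquad\text{for all }x.\tag{2.1}$$
This is the estimate behind the exact penalty in [1].

An algorithm is given $b$ and the parameters. It learns about $A$ through adaptive *calls*:

* a *product* returns $Ax$ or $A^Ty$, and is assigned the shift $t=\infty$;
* a *solve* with shift $t\in[0,\infty)$ returns $(AA^T+tI)^{-1}y$.

Answers are exact. The algorithm may be randomized and may perform arbitrary measurable computations between calls. Define
$$\kappa_t^2=\frac{1+\kappa^2t}{1+t},\qquad \kappa_\infty=\kappa,\qquad K(t)=\min\Big\{m,\ \Big(\frac{\kappa_t\sqrt n}{\epsilon}\Big)^{2/3}\Big\}.$$
The function $K$ is nondecreasing. The *charge* of a run with shifts $t_1,t_2,\dots$ is $\sum_j1/K(t_j)$.

**THEOREM 2.1.** *There is an absolute constant $c>0$ with the following property. Suppose that, on every admissible instance, an algorithm returns a number within $\epsilon$ of $f^*$ with probability at least $2/3$. Then its expected charge is at least $c/\ln^3m$ on some admissible instance.*

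**Remark 2.1.** The theorem covers every algorithm that returns an $\epsilon$-optimal point, feasible or not. A projection consists of one solve with $t=0$ and two products, so its charge is at most $3/K(0)$. This gives the inequality in the abstract.

**THEOREM 2.2.** *For each $t\in[0,\infty]$, a deterministic algorithm finds an $\epsilon$-feasible and $\epsilon$-optimal point of every admissible instance with $K(t)\ln^{O(1)}n$ calls, each of shift $t$ or $\infty$.*

**COROLLARY 2.3.** *Suppose the permitted shifts form a set $\mathcal T\ni\infty$, and a call with shift $t$ has price $\pi(t)\ge\pi(\infty)>0$. Consider algorithms that find an $\epsilon$-feasible and $\epsilon$-optimal point of each admissible instance with probability at least $2/3$. Up to a factor $\ln^{O(1)}n$, their least worst-case expected price is $\inf_{t\in\mathcal T}\pi(t)K(t)$.*

*Proof.* The price of a run is at least its charge times the infimum, so Theorem 2.1 gives the lower bound. Theorem 2.2 gives the upper bound. □

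Take $\mathcal T=\{0,\infty\}$ and suppose $K(\infty)<m$. Up to polylogarithmic factors, projections are then worth using exactly when they cost less than $\kappa^{2/3}$ products. This threshold does not depend on $\epsilon$.

**3. Gaussian matrices under regularized solves.** Let $X$ be a $d\times d$ matrix with independent $\mathcal N(0,1)$ entries. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

A *procedure* has a random seed $\omega$, independent of $X$, and makes at most $d/4$ adaptive queries. A query returns $Xy$, or $X^Ty$, or
$$z=(X^TX+N)^{-1}y\quad\text{together with}\quad w=Xz.$$
The procedure chooses the vector $y$ and the symmetric positive definite matrix $N$. The *history* consists of the seed, the queries and the answers.

With products only, the unexplored part of $X$ stays Gaussian. This is the principle behind [6]. Solves destroy that property, but their effect can be computed exactly. The determinant below is a Jacobian of the kind found in the Kac–Rice formula [3].

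**LEMMA 3.1.** *After $q$ queries, the history determines subspaces $R,L\subset\mathbb R^d$ of dimension at most $q$, the restrictions $X|_R$ and $X^T|_L$, and a subset $J$ of the solves, with the following property. Let $\mathcal A$ be the affine space of matrices having these restrictions. The conditional law of $X$ has a density on $\mathcal A$ proportional to*
$$e^{-\|X\|_F^2/2}\prod_{j\in J}\det(X^TX+N_j).\tag{3.1}$$

*Proof.* We use induction on $q$. A product is a linear observation. It adds one vector to $R$ or $L$ and restricts the density to the smaller affine space.

For a solve, the answer $\Phi(X)=(z,w)$ is the solution of
$$H\begin{pmatrix}z\\w\end{pmatrix}=\begin{pmatrix}y\\0\end{pmatrix},\qquad H=\begin{pmatrix}N&X^T\\X&-I\end{pmatrix},\qquad|\det H|=\det(X^TX+N).$$
Thus $\Phi$ is a smooth rational map on $\mathcal A$. If it is constant, nothing is learned and we leave $R,L,J$ unchanged. Assume it is not constant.

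We claim that $z\notin R$ and $w\notin L$ almost surely. Otherwise, by rationality, one of the two memberships holds on all of $\mathcal A$. If $z\in R$ throughout, then
$$p^TNz+(Xp)^T(Xz)=p^Ty\qquad(p\in R)$$
is a positive definite system for $z$ that does not depend on $X\in\mathcal A$. Hence $z$ and $w=Xz$ are constant. If $w\in L$ throughout, the same reasoning applies to
$$p^Tw+(X^Tp)^TN^{-1}(X^Tw)=(X^Tp)^TN^{-1}y\qquad(p\in L),$$
so $w$ and $z=N^{-1}(y-X^Tw)$ are constant. Both cases contradict our assumption.

Put $R'=R+\operatorname{span}\{z\}$ and $L'=L+\operatorname{span}\{w\}$. The fiber of $\Phi$ over $(z,w)$ is given by $Xz=w$ and $X^Tw=y-Nz$. It is therefore the affine space obtained by fixing $X|_{R'}$ and $X^T|_{L'}$.

The tangent vectors to $\mathcal A$ are the matrices $Y$ with $Y|_R=0$ and $Y^T|_L=0$. On them,
$$D\Phi=-H^{-1}\Psi,\qquad\Psi(Y)=(Y^Tw,\,Yz).$$
Let $S$ be the range of $\Psi$. A pair $(p,p')$ is orthogonal to $S$ exactly when $w^TYp+p'^TYz=0$ for every tangent $Y$. Since $z\notin R$ and $w\notin L$, this gives
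$$S^\perp=(R\times L)+\operatorname{span}\{(z,-w)\}\subset R'\times L'.$$

In particular, $\Phi$ has constant rank on the open set $\{z\notin R,\ w\notin L\}$, which has full measure and is a union of fibers. By the coarea formula [11, §3.2.22], the conditional density on a fiber is proportional to the old density divided by the product of the nonzero singular values of $D\Phi$.

Write $M_S$ for the compression of a matrix $M$ to $S$. The product of singular values equals the corresponding product for $\Psi$, multiplied by
$$\det\big((H^{-2})_S\big)^{1/2}=\frac{\det\big((H^2)_{S^\perp}\big)^{1/2}}{|\det H|}.$$
Here we used Jacobi's identity for complementary minors. Both $\Psi$ and $H|_{R'\times L'}$ are constant on the fiber. Hence the only factor that varies is $1/|\det H|$, and the density is multiplied by $\det(X^TX+N)$. □

The next theorem says that a procedure which usually declares $X$ to be typical must sometimes do so when $X$ is nearly singular.

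**THEOREM 3.2.** *Let $N_1,N_2,\dots$ be the matrices used in the solves of a procedure, and put*
$$\Theta=\frac{\|X^{-1}\|_*}{d}\sum_j\lambda_{\min}(X^TX+N_j)^{-1/2}.$$
*Suppose $\mathbb P(\Theta>10^{-4})\le1/10$. Let $\mathcal B$ be an event determined by the history, with $\mathbb P(\mathcal B)\ge3/4$. Then for every $\beta\in(0,1]$ there is an event $\mathcal S$, defined using additional randomness, such that*

*(i) $\sigma_{\min}(X)\le\beta$ on $\mathcal S$;*

*(ii) $\mathbb P(\mathcal S\mid X,\omega)\le2\beta^2\|X^{-1}\|_F^2/d$;*

*(iii) $\mathbb P(\mathcal B\cap\mathcal S)\ge\beta/4$.*

**Remark 3.1.** We isolate the distance from one column to the span of the others, a familiar device for Gaussian matrices; see, e.g., [19]. The work lies in showing that the determinants in (3.1) do not push this distance away from zero.

*Proof.* **Reduction to a line.** After the procedure stops, reveal $X$ on the known subspace $X^TL$ and enlarge $R$ accordingly. Now $X^TL\subset R$ and $\dim R\le d/2$.

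Draw $v$ uniformly from the unit sphere of $R^\perp$, and let $\Pi$ be the orthogonal projector onto $L^\perp$. Then $Xv\in L^\perp$. Reveal $v$ and $X(I-vv^T)$. Almost surely $X$ is invertible, so the revealed matrix has rank $d-1$. Choose a unit normal $u$ to its range as a function of the revealed data.

Since $u^TXv\ne0$, we have $\Pi u\neq0$. Set
$$\hat u=\Pi u/\|\Pi u\|_2,\qquad g=\hat u^TXv.$$
Finally reveal $(I-\hat u\hat u^T)Xv$, and let $\mathcal F$ denote all the revealed information.

Given $\mathcal F$, we have $X=X_0+g\hat uv^T$ with $X_0$ known. Each observation of $X$ just made is linear given the preceding ones. By Lemma 3.1, the conditional density of $g$ is
$$h(a)=\varphi(a)G(a),\qquad G(a)\propto\prod_{j\in J}q_j(a).$$
Here $\varphi$ is the standard normal density, and $q_j(a)$ is $\det(X^TX+N_j)$ evaluated at $g=a$.

We also have $X^Tu=\|\Pi u\|_2\,g\,v$, and therefore
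$$\Pi X^{-T}v=\hat u/g.\tag{3.2}$$
Let $\mathcal S=\{|g|\le\beta\}$. On this event $\|X^{-T}v\|_2\ge1/\beta$, which proves (i). Since $\mathbb E[vv^T\mid X,\omega]\preceq(2/d)I$, Markov's inequality proves (ii).

**The logarithmic derivative of $G$.** Each $q_j$ is a positive polynomial of degree at most two. To see this, apply the Cauchy–Binet formula to $X$ stacked on $N_j^{1/2}$, whose minors are affine in $a$. Put $\alpha_j(a)=q_j'(a)/(2q_j(a))$. The discriminant of $q_j$ is nonpositive, so $q_j(a+s)\ge q_j(a)(1+s\alpha_j(a))^2$ for all $s$.

Call $a$ *good* if $\sum_{j\in J}|\alpha_j(a)|\le|a|/100$. For good $a$,
$$G(a+s)\ge(1-|as|/100)^2\,G(a)\qquad\text{whenever }|as|\le100.\tag{3.3}$$

Differentiating the determinant and using (3.2) gives
$$\alpha_j(g)=\hat u^TX(X^TX+N_j)^{-1}v=g\,v^TX^{-1}\Pi X(X^TX+N_j)^{-1}v.$$
If $M$ is determined by $(X,\omega)$, its singular value decomposition shows that $\mathbb E[|v^TMv|\mid X,\omega]\le2\|M\|_*/d$. Moreover,
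$$\|X(X^TX+N_j)^{-1}\|\le\lambda_{\min}(X^TX+N_j)^{-1/2}.$$
The conditional mean of $\sum_j|\alpha_j(g)|/|g|$ is thus at most $2\Theta$. By Markov's inequality,
$$\mathbb P(g\text{ is not good})\le0.1+0.02=0.12.\tag{3.4}$$

**Good points are rarely large.** Let $a$ be good with $|a|>3$. Taking $s=-9/a$ in (3.3),
$$h(a-9/a)\ge0.91^2\,e^{9-81/(2a^2)}h(a)\ge70\,h(a).$$
On $\{|a|>3\}$, the map $a\mapsto a-9/a$ is injective and has derivative at least $1$. Since $h$ integrates to $1$,
$$\mathbb P(g\text{ is good},\ |g|>3\mid\mathcal F)\le1/70.\tag{3.5}$$

**Mass near zero.** Let $G_*=\min_{|a|\le1}G(a)$. If $a$ is good and $|a|\le3$, then (3.3) with $|s|\le4$ gives $G_*\ge0.77\,G(a)$. Consequently,
$$\mathbb P(\mathcal S\mid\mathcal F)\ge0.68\,\beta G_*\ge\frac\beta2\,\mathbb P(g\text{ is good},\ |g|\le3\mid\mathcal F).$$
The event $\mathcal B$ is determined by $\mathcal F$. Integrating over it and using (3.4) and (3.5),
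$$\mathbb P(\mathcal B\cap\mathcal S)\ge\frac\beta2\Big(0.75-0.12-\frac1{70}\Big)\ge\frac\beta4.\qquad\square$$

**4. Hard instances for $\ell_1$-minimization.** To apply Theorem 3.2, we need every solve with $AA^T+tI$ to regularize $X^TX$ substantially. The next lemma shows that regularizing a few coordinates is enough. Let $E_k$ be the orthogonal projector onto the first $k$ coordinates.

**LEMMA 4.1.** *There is an absolute constant $C\ge1$ such that, for $d\ge2$:*

*(i) $\mathbb P(\|X^{-1}\|_F>\tau\sqrt d)\le C/\tau$ for all $\tau>0$;*

*(ii) with probability at least $0.9$, we have $\|X^{-1}\|_*\le C\sqrt d\ln d$ and*
$$\lambda_{\min}(X^TX+kE_k)^{-1/2}\le\frac{C\sqrt d}{k+1}\qquad\text{for all }k=0,\dots,d.\tag{4.1}$$

*Proof.* Write $X=[Y_k,\ X_k]$, where $Y_k$ has $k$ columns. The Gaussian pseudoinverse bound [12, Proposition A.3] gives, for $0\le k\le d-2$,
$$\mathbb P\Big(\|X_k^+\|\ge\frac{\tau e\sqrt d}{k+1}\Big)\le\tau^{-(k+1)}.$$
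Let $\tau\ge2$. By a union bound and $\|X_{d-1}^+\|\le\|X_{d-2}^+\|$, outside an event of probability $2/\tau$ we have
$$\|X_k^+\|\le6\tau\sqrt d/(k+1)\qquad(0\le k<d).$$
By interlacing, the $(i+1)$-th largest singular value of $X_k^+$ is at most $\|X_{k+i}^+\|$. Summing over $i$,
$$\|X_k^+\|_F^2\le\frac{72\tau^2d}{k+1},\qquad\|X^{-1}\|_*\le6\tau\sqrt d\,(1+\ln d).$$
The case $k=0$ proves (i). For (ii), fix $\tau=40$.

Given $X_k$, the mean of $\|X_k^+Y_k\|$ is at most $\|X_k^+\|_F+\sqrt k\|X_k^+\|$ [12, Proposition 10.1]. This norm is $\|X_k^+\|$-Lipschitz in $Y_k$, so Gaussian concentration gives
$$\mathbb P\big(\|X_k^+Y_k\|>\|X_k^+\|_F+5\sqrt k\,\|X_k^+\|\big)\le e^{-8k}.$$
Thus, with probability at least $0.9$, the preceding bounds hold and $\|X_k^+Y_k\|=O(\sqrt{kd}/(k+1))$ for all $1\le k<d$.

Split $z=(z',z'')$ after coordinate $k$. Since $z''=X_k^+Xz-X_k^+Y_kz'$,
$$\|z\|_2\le O\Big(\frac{\sqrt d}{k+1}\Big)\big(\|Xz\|_2+\sqrt k\,\|z'\|_2\big).$$
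This proves (4.1) for $1\le k<d$. The case $k=0$ is the bound on $\|X^{-1}\|$, and the case $k=d$ is immediate. □

We will scale column $i$ of $X$ in proportion to $i$. The matching coordinate of the solution then has size about $1/i$, so the total $\ell_1$-norm grows only logarithmically. In return, each shift regularizes an initial block of coordinates strongly enough for (4.1) to apply.

We also use Kashin's theorem [14]: there is an absolute $c_1>0$ such that, for every $d$, some $Q\in\mathbb R^{2d\times d}$ with $Q^TQ=I$ satisfies
$$\|Qr\|_1\ge c_1\sqrt d\,\|r\|_2\qquad\text{for all }r\in\mathbb R^d.\tag{4.2}$$

*Proof of Theorem 2.1.* Suppose the expected charge is below $B=c/\ln^3m$ on every admissible instance. Stop the algorithm just before any call that would raise its charge above $12B$. By Markov's inequality, it still succeeds with probability at least $7/12$ on admissible instances. Its charge is now at most $12B$ on every input.

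We may assume that $m$ exceeds any given absolute constant $m_0$. Indeed, if $m\le m_0$ and $c<1/(12m_0)$, the stopped algorithm makes no calls. Take $b=e_1/2$. Let the first row of $A$ be either $e_1^T$ or $(e_1+\dots+e_4)^T/2$, and let the other rows be $e_5^T,\dots,e_{m+3}^T$. The optimal values are $1/2$ and $1$, so the algorithm cannot succeed on both with probability above $1/2$.

**The instance.** Let $\xi\sim\mathcal N(0,I_d)$ be independent of $X$. By Lemma 4.1(i) and Markov's inequality, $\|X^{-1}\xi\|_2=O(\sqrt d)$ with probability at least $0.95$. The direction of $X^{-1}\xi$ is uniform on the sphere. Hence there is an absolute $C_1\ge1$ such that $\rho=C_1\sqrt{\ln m}$ satisfies
$$\mathbb P(\|X^{-1}\xi\|_\infty\le\rho)\ge0.9\qquad(2\le d\le m).\tag{4.3}$$
Set
$$\eta=\frac1{60C},\qquad\lambda=3\rho(1+\ln m),\qquad\sigma=\frac{c_1\eta\sqrt n}{18\epsilon},$$
$$d=\Big\lfloor\min\Big\{\frac m3,\Big(\frac{\kappa\sigma}{6\lambda}\Big)^{2/3}\Big\}\Big\rfloor,\qquad p=\Big\lfloor\frac n{4d}\Big\rfloor,\qquad\beta=d^{-2}.$$
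We have $\lambda^{2/3}=O(\ln m)$ and $K(\infty)\ge m^{1/3}$. For large $m$ it follows that
$$d=\Omega\big(K(\infty)/\ln m\big),\qquad\lambda/d\le\eta/2,\qquad2e^{-d/2}\le\beta/20.\tag{4.4}$$
Also $n/8\le dp\le n/4$.

Let $\Lambda=\lambda\operatorname{diag}(1,2,\dots,d)$, and let $F=p^{-1/2}[I_{2d},\dots,I_{2d}]$ have $p$ blocks. Define
$$A_0=\begin{pmatrix}QX\Lambda/\sqrt2&-QX\Lambda/\sqrt2&\sigma F&0\\ \sigma I_d/\sqrt2&\sigma I_d/\sqrt2&0&0\\0&0&0&\sigma I_{m-3d}\end{pmatrix},\qquad b_0=\begin{pmatrix}Q\xi\\ \sigma\rho\Lambda^{-1}\mathbf 1\\0\end{pmatrix}.$$
The instance is
$$A=\frac1{\kappa\sigma}[A_0,\ b_0,\ 0],\qquad b=\frac{b_0}{\kappa\sigma}.$$
The matrix $[A_0,b_0]$ has $m-d+2dp+1\le n$ columns, and zero columns bring the total to $n$.

Direct multiplication gives
$$\kappa^2\sigma^2AA^T=\sigma^2I+\begin{pmatrix}QX\Lambda^2X^TQ^T&0\\0&0\end{pmatrix}+b_0b_0^T.\tag{4.5}$$
Hence $\sigma_{\min}(A)\ge1/\kappa$. Outside an event of probability $2e^{-d/2}$, we have $\|X\|\le3\sqrt d$ and $\|\xi\|_2\le2\sqrt d$. Then $\|b_0\|_2^2\le4d+\sigma^2/4$, and the norm of (4.5) is at most
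$$\tfrac54\sigma^2+13\lambda^2d^3\le\kappa^2\sigma^2.$$
Finally, $f^*\le1$ because $b$ is a column of $A$. So the instance is admissible with probability at least $1-\beta/20$.

**The optimal value.** Let $x^+,x^-$ be the first two blocks of variables and put $z=\Lambda(x^+-x^-)/\sqrt2$. The second block of equations in $A_0x=b_0$ gives
$$|x_i^+|+|x_i^-|=\frac{\sqrt2}{\lambda i}\max\{\rho,|z_i|\}.$$
Also $\min\{\|y\|_1:Fy=r\}=\sqrt p\,\|r\|_1$. The optimal value for $(A_0,b_0)$ is therefore
$$\bar f=\min_{z\in\mathbb R^d}\Big\{\sum_{i=1}^d\frac{\sqrt2}{\lambda i}\max\{\rho,|z_i|\}+\frac{\sqrt p}{\sigma}\|Q(\xi-Xz)\|_1\Big\}.\tag{4.6}$$
Taking the extra column into account, $f^*=\min_\tau(|\tau|+|1-\tau|\bar f)=\min\{1,\bar f\}$.

Put $f_0=\sum_{i\le d}\sqrt2\rho/(\lambda i)$, so that $f_0<1/2$. Choosing $z=X^{-1}\xi$ in (4.6) shows that
$$\|X^{-1}\xi\|_\infty\le\rho\quad\Longrightarrow\quad f^*=f_0.\tag{4.7}$$
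Let $u_X$ be a unit left singular vector of $X$ for $\sigma_{\min}(X)$. We claim that
$$\sigma_{\min}(X)\le\beta\ \text{ and }\ |u_X^T\xi|>\eta\quad\Longrightarrow\quad f^*\ge f_0+3\epsilon.\tag{4.8}$$
Since $f_0+3\epsilon\le1$, it suffices to consider those $z$ for which the sum over $i$ in (4.6) is at most $1$. They satisfy $\|z\|_2\le\lambda d$, so by (4.4),
$$\|\xi-Xz\|_2\ge|u_X^T\xi|-\beta\lambda d\ge\eta/2.$$
By (4.2), the last term in (4.6) is then at least $c_1\sqrt{n/8}\,\eta/(2\sigma)\ge3\epsilon$. The sum over $i$ is always at least $f_0$, and (4.8) follows.

**Simulating the calls.** Run the stopped algorithm independently $O(\ln m)$ times and take the median. On admissible instances, the median has error greater than $\epsilon$ with probability at most $\beta/20$. The total charge is $O(B\ln m)$.

Regard this as a procedure for $X$ whose seed includes $\xi$. A product with $A$ or $A^T$ takes one query. For a solve with shift $t$, put $s=\sigma^2(1+\kappa^2t)$. By (4.5) and the Sherman–Morrison formula, the solve reduces to two applications of
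$$(sI+QX\Lambda^2X^TQ^T)^{-1}=s^{-1}\big(I-QX(X^TX+s\Lambda^{-2})^{-1}X^TQ^T\big).$$
It therefore takes at most six queries, two of which are solves with $N=s\Lambda^{-2}$.

Every call has charge at least $1/K(\infty)$. By (4.4), the number of queries is $O(Bd\ln^2m)$, which is at most $d/4$ when $c$ is small.

For a solve with shift $t$, let $k=\min\{d,\lfloor(s/\lambda^2)^{1/3}\rfloor\}$. Then $s\Lambda^{-2}\succeq kE_k$. Moreover, (4.4) and $\kappa_t^2\le1+\kappa^2t$ give $k+1=\Omega(K(t)/\ln m)$. On the event in Lemma 4.1(ii), whatever shifts are chosen,
$$\Theta\le O(\ln^2m)\sum_j\frac1{K(t_j)}=O(B\ln^3m).$$
For small $c$, this is at most $10^{-4}$.

**The contradiction.** Let $\mathcal B$ be the event that the median is at most $f_0+\epsilon$. By (4.3) and (4.7), $\mathbb P(\mathcal B)\ge0.9-\beta/10\ge3/4$. Theorem 3.2 supplies an event $\mathcal S$ with $\mathbb P(\mathcal B\cap\mathcal S)\ge\beta/4$.

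Given $X$, the variable $u_X^T\xi$ is standard normal. The bound in Theorem 3.2(ii) depends on $X$ alone, so Lemma 4.1(i) yields
$$\mathbb P(\mathcal S,\ |u_X^T\xi|\le\eta)\le\eta\,\mathbb E\min\Big\{1,\frac{2\beta^2\|X^{-1}\|_F^2}{d}\Big\}\le\eta\int_0^1\frac{\sqrt2\,C\beta}{\sqrt y}\,dy\le\frac\beta{20}.$$
On the rest of $\mathcal B\cap\mathcal S$, (4.8) shows that the median has error greater than $\epsilon$. This has probability at most $\beta/10$, including the chance that the instance is inadmissible. Thus $\mathbb P(\mathcal B\cap\mathcal S)\le3\beta/20<\beta/4$, a contradiction. □

**5. Extension of the lower bound to noisy recovery.** Consider the relaxed problem
$$f_\delta^*=\min\{\|x\|_1:\|Ax-b\|_2\le\delta\}.\tag{5.1}$$
One additional row can absorb almost all of the noise allowance. This reduces the exact problem, with a possibly smaller condition number, to (5.1).

**COROLLARY 5.1.** *Let $n$ be even, $4\le m\le n/4$, $0<\epsilon\le1/12$ and $\delta>0$. Suppose that*
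$$\kappa'=\min\Big\{\kappa,\Big(\frac{\kappa\epsilon}{\delta\sqrt n}\Big)^{1/2}\Big\}\ge2.$$
*Suppose an algorithm estimates $f_\delta^*$ to within $\epsilon$, with probability at least $2/3$, whenever $A$ has singular values in $[1/\kappa,1]$ and $f_\delta^*\le1$. Then its worst-case expected charge, computed with $\kappa'$ in place of $\kappa$, is $\Omega(1/\ln^3m)$.*

*Proof.* Put $n_1=n/2$. Let $(A_1,b_1)$ be an $(m-1)\times n_1$ instance of (1.1), admissible for $\kappa'$, with optimal value $f_1^*$. Define
$$A=\begin{pmatrix}A_1&0\\0&\mathbf 1^T/(\kappa\sqrt{n_1})\end{pmatrix},\qquad b=\begin{pmatrix}b_1\\\delta\end{pmatrix}.$$
Padding a minimizer with zeros shows that $f_\delta^*\le f_1^*$.

Conversely, let $(x_1,x_2)$ be feasible for (5.1), and put $r=\|A_1x_1-b_1\|_2$. By (2.1), $\|x_1\|_1\ge f_1^*-\kappa'\sqrt{n_1}\,r$. The last row forces
$$\|x_2\|_1\ge\kappa\sqrt{n_1}\big(\delta-\sqrt{\delta^2-r^2}\big)\ge\frac{\kappa\sqrt{n_1}\,r^2}{2\delta}.$$
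Adding these bounds and minimizing over $r$,
$$f_\delta^*\ge f_1^*-\frac{\kappa'^2\delta\sqrt{n_1}}{2\kappa}\ge f_1^*-\epsilon.$$

The algorithm therefore estimates $f_1^*$ to within $2\epsilon$. Each call for $A$ needs one call for $A_1$ with the same shift. Apply Theorem 2.1, noting that the replacement of $(m,n,\epsilon)$ by $(m-1,n/2,2\epsilon)$ changes $K$ by a bounded factor. □

Projection onto the feasible set of (5.1) is usually computed by a scalar search over $t$, with one solve for each trial value. Corollary 5.1 covers such implementations, with each trial counted.

**6. Attaining the bound with a single shift.** We use the following consequence of [13, Theorem 1.2]. Let $M$ have columns of Euclidean norm at most $1$, and let $\Delta$ be the probability simplex. A deterministic algorithm finds $p\in\Delta$ with
$$\|Mp\|_2\le\min_{p'\in\Delta}\|Mp'\|_2+\gamma$$
using $\tilde O(\gamma^{-2/3})$ products with $M$ and $M^T$. The hidden factor is polylogarithmic in $1/\gamma$ and the dimensions.

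*Proof of Theorem 2.2.* If $K(t)=m$, read $A$ with $m$ products and solve (1.1) exactly. Otherwise put $\gamma=\epsilon/(\kappa_t\sqrt n)$, so that $\gamma^{-2/3}=K(t)<m$.

Let $W=(1+t)(AA^T+tI)^{-1}$, with $W=I$ when $t=\infty$. Put $\tilde A=W^{1/2}A$ and $\tilde b=W^{1/2}b$. Then $W\succeq I$, the singular values of $\tilde A$ lie in $[1/\kappa_t,1]$, and $\|\tilde b\|_2\le f^*\le1$.

For $\tau\in[0,1]$, apply the cited algorithm with accuracy $\gamma/2$ to
$$M=\tfrac12\big(\tau\tilde A[I,-I]-\tilde b\mathbf 1^T\big).$$
Its output gives $x=\tau[I,-I]p$, with $\|x\|_1\le\tau$ and $\tilde Ax-\tilde b=2Mp$. Accept $\tau$ if $\|\tilde Ax-\tilde b\|_2\le\gamma$.

Every $\tau\ge f^*$ is accepted. Hence $O(\ln(1/\epsilon))$ bisection steps find an accepted $\tau\le f^*+\epsilon$. Its point $x$ is $\epsilon$-feasible because $W\succeq I$. Applying (2.1) to $(\tilde A,\tilde b)$ gives $\|x\|_1\ge f^*-\epsilon$, so $x$ is also $\epsilon$-optimal.

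It remains to avoid computing $W^{1/2}$. A product with $\Gamma=M^TM$ takes $O(1)$ calls, as does the acceptance test. We run the cited algorithm on $UM$, where the isometry $U:\mathbb R^m\to\mathbb R^{m'}$ is chosen during the run. Maintain the previous right queries $p_i$ and their answers $a_i$, with $a_i^Ta_j=p_i^T\Gamma p_j$.

* For a new right query $p$, compute $\Gamma p$. This determines the norm of the answer and its component in $\operatorname{span}\{a_i\}$. Place the remaining component in a direction orthogonal to all earlier $a_i$ and all earlier left queries.
* For a left query $y$, write its orthogonal projection onto $\operatorname{span}\{a_i\}$ as $\sum_ic_ia_i$. Return $\Gamma\sum_ic_ip_i$.

At the end, extend $Mp_i\mapsto a_i$ to an isometry $U$, using directions orthogonal to all the $a_i$ and all left queries. Every answer is then correct for $UM$.

This construction needs $m'$ to exceed $m$ by the number of queries. That number depends only polylogarithmically on $m'$, so $m'=n^{O(1)}$ suffices. The total is $K(t)\ln^{O(1)}n$ calls. □

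**Remark 6.1.** For $t=0$, products with $\Gamma$ need only $A^+b$ and products with $A^+A$. Both are supplied by the projection $x\mapsto x-A^+(Ax-b)$. The upper bound therefore also holds with projections in place of solves.

**7. Conclusion.** For instances of (1.1) with bounded condition number and optimal value, we have determined the joint worst-case oracle complexity of products and shifted solves up to polylogarithmic factors. A call with shift $t$ accomplishes about a fraction $1/K(t)$ of the task, and combining shifts does no better than adding these fractions. In this model, a hybrid of penalty and projection steps improves on the better of the two optimal pure strategies by at most a polylogarithmic factor.

The results count calls and ignore the arithmetic between them. The hard matrices contain a dense Gaussian block, so the lower bound says nothing about a particular fast transform or about matrices with the restricted isometry property. It also does not cover the reweighted systems $ADA^T$ used by interior point methods and by iteratively reweighted least squares [10]. We have not determined whether Corollary 5.1 is tight at every noise level.
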